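# The Sharp Sample Exponent of Safe Counterfactual Optimality in Tabular Offline Multi-agent Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

The analysis of Counterfactual Conservative Q-Learning (CFCQL) assumes that the logging agents act independently and play every action with probability at least $\epsilon$. It aims at guarantees that do not degrade with the number $n$ of agents. We study how far any algorithm can take this aim in fully observed tabular teams. Matching the optimal policy needs exponentially many samples in $n$, so we ask for less: a stationary product policy that, at every state and up to $\eta$ in normalized value, is as good as the behavior policy and cannot be improved by any one agent.

Let $\gamma$ be the discount factor and $T=1/((1-\gamma)\eta)$. We give an explicit function $\Psi$ such that $\exp\big(T(\Psi(n/T)+o(1))\big)\log n$ samples per state suffice as $\eta\to0$, with $\epsilon$, $\gamma$ and the number of states fixed. Our main result is a matching lower bound. When $n$ is at least proportional to $T$, the factor $\log n$ is necessary, and no constant below $\Psi$ works on all finite state spaces. For $\epsilon=1/2$, the exponent grows until $n\approx0.66\,T$ and then stays at about $0.229\,T$. If only one initial distribution matters, the horizon disappears from the exponent.

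## 1 Introduction

Offline reinforcement learning (RL) improves a policy using logged data alone. Its main obstacle is distribution shift: the improved policy takes actions that the data rarely contain.

The obstacle is larger in cooperative multi-agent RL (MARL). Even if each of $n$ agents tries each action with probability $\epsilon$, a joint action may have probability $\epsilon^n$. Coverage of individual actions is a mild assumption, while coverage of joint actions is a very strong one.

Shao, Qu, Chen, Zhang and Ji [1] proposed CFCQL to exploit this difference. It penalizes the deviation of one agent at a time. Under per-agent coverage, they bound its suboptimality by a term free of $n$ plus a sampling error, and they give a safe improvement bound. The sampling error has the form $C/((1-\gamma)^2\sqrt N)$, where $N$ is the number of samples per state and $C$ is an unspecified concentration constant. This leaves open how much data per-agent coverage really requires.

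In this paper we answer the question for a target that keeps both safety and the counterfactual viewpoint. The learned policy must be nearly as good as the behavior policy, and no single agent may gain much by acting differently. For large teams and large state spaces, the best error in unnormalized return behaves like

$$\frac{\kappa}{(1-\gamma)^2\,\log(N/\log n)},$$

in the asymptotic sense of Corollary 4.3. Here $\kappa$ is an explicit constant depending only on $\epsilon$. So the dependence on $n$ can be made very weak, but it cannot be removed, and $\sqrt N$ must give way to a logarithm.

We make three contributions. (1) We prove a lower bound for all learners that output stationary product policies. It includes the factor $\log n$ and places the horizon in the exponent. (2) We give an algorithm that attains the same exponent, including its constant, for every $\epsilon$, $\gamma$ and limiting ratio $n/T$. It needs no structure in the rewards or transitions and does not know the behavior policy. (3) We show that, for large teams and a single initial distribution, the exponent has order $1/\eta$ whatever the discount.

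## 2 Related Works

**Offline RL.** CFCQL builds on Conservative Q-Learning [2] and on safe policy improvement [3, 4]. Our algorithm uses the mixture update of conservative policy iteration [5]. Its analysis follows the principle of Chatterjee and Diaconis [6] that changing measure costs about $e^{\mathrm{KL}}$ samples.

**MARL.** Counterfactual advantages were popularized by COMA [7]. In a team game with values in $[0,1]$, a sequence of unilateral improvements of size $\eta$ has length at most $1/\eta$. This is the classical potential argument [8], which Song, Mei and Bai [9] use for online learning. The upper bound in Theorem 4.4 is a direct offline version of it. Our lower bound uses the second moment method for mixtures [10], and concave envelopes of the kind familiar from repeated games [11].

**Offline MARL.** The closest results are upper bounds. Cui and Du [12] learn equilibria at a cost governed by a unilateral concentrability coefficient. Under per-agent coverage, this coefficient can be of order $\epsilon^{-n}$ at an exact equilibrium. Zhan et al. [13] obtain bounds polynomial in $n$ from per-agent coverage, for coarse correlated equilibria, assuming low interaction rank and decoupled transitions. Chen and Zhang [14] treat regularized one-step potential games under coverage of unilateral deviations from a reference policy. Their bound has a factor exponential in the number of players. These works allow unequal rewards, and [12, 14] sum the gaps over agents, whereas we take the largest gap. We are not aware of an earlier sharp exponent for this setting, or of a lower bound with the horizon in the exponent.

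## 3 Preliminary

### 3.1 MARL Symbols

Fix $\epsilon\in(0,1/2]$ and $\gamma\in[0,1)$. An *instance* has $n$ agents, a finite state set $S$ and a finite action set $A$. Each state $s$ and joint action $\mathbf a\in A^n$ determine the law of a shared reward $r\in[0,1]$ and a next state $s'$. A *policy* always means a stationary product policy $\pi(\mathbf a|s)=\prod_i\pi^i(a^i|s)$.

As in [1, Theorems 4.3 and 4.4], the behavior policy $\beta$ satisfies

$$\beta^i(b|s)\ge\epsilon\qquad\text{for all } i,b,s.$$

The dataset contains $N$ independent transitions from each state $s$, with $\mathbf a\sim\beta(\cdot|s)$. We write $\mathbf e_b$ for the point mass at $b$, and $\mathrm{kl}(p\|q)$ for the divergence between Bernoulli laws. Logarithms are natural.

### 3.2 Value Functions in MARL

We normalize values to lie in $[0,1]$:

$$V^\pi(s)=(1-\gamma)\,\mathbb E_\pi\Big[\sum_{k\ge0}\gamma^kr_k\Big],\qquad Q^\pi(s,\mathbf a)=\mathbb E\big[(1-\gamma)r+\gamma V^\pi(s')\big].$$

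The counterfactual advantage and the gap of agent $i$ are

$$\mathrm{Adv}^\pi_i(s,b)=\mathbb E_{\mathbf a^{-i}\sim\pi^{-i}}Q^\pi(s,b,\mathbf a^{-i})-V^\pi(s),\qquad \Delta_i^\pi(s)=\max_{\nu^i}V^{\nu^i,\pi^{-i}}(s)-V^\pi(s).$$

The Bellman equation for the best response of agent $i$ reads

$$\Delta_i^\pi(s)=\max_b\Big\{\mathrm{Adv}_i^\pi(s,b)+\gamma\,\mathbb E_{b,\pi^{-i}}\big[\Delta_i^\pi(s')\big]\Big\}.\tag{1}$$

Since gaps are nonnegative, it gives

$$\mathrm{Adv}_i^\pi(s,b)\le\Delta_i^\pi(s)\le\frac1{1-\gamma}\max_{s',b'}\mathrm{Adv}_i^\pi(s',b').\tag{2}$$

### 3.3 Counterfactual Conservative Q-Learning

CFCQL maximizes empirical return minus a penalty proportional to $\sum_i\lambda_i\chi^2(\pi^i\|\beta^i)$, where $\sum_i\lambda_i=1$. With penalty weight $\alpha$, [1, Theorem 4.3] bounds its unnormalized suboptimality by $\frac{\alpha}{1-\gamma}(\frac1\epsilon-1)$ plus the sampling error described above. Our proofs do not use these results.

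## 4 Main Results

Section 4.1 sets the learning target, and Section 4.2 determines its sample exponent. Section 4.3 explains the role of the horizon, and Section 4.4 gives the algorithm. Proofs are in Appendix A.

### 4.1 What Per-agent Coverage Can Support

A standard example rules out matching the optimal policy. Take one state. Pay $1$ exactly when the first $n-1$ agents each play an action of probability $\epsilon$ and the last agent matches a hidden bit. Any policy of value above $1/2$ reveals the bit. The data say nothing about it except with probability at most $N\epsilon^{n-1}$. We therefore weaken the target.

**Definition.** A policy $\pi$ is *$\eta$-acceptable* if, for all states $s$ and agents $i$,

$$V^\pi(s)\ge V^\beta(s)-\eta\quad\text{(safety)},\qquad \Delta_i^\pi(s)\le\eta\quad\text{(counterfactual optimality)}.$$

Let $N^*(n,\eta,K)$ be the least $N$ for which some learner outputs an $\eta$-acceptable policy with probability at least $2/3$, on every instance with $n$ agents and at most $K$ states.

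The second condition says that $\pi$ is an approximate Markov perfect equilibrium. A policy within $\eta$ of optimal at every state meets both conditions.

### 4.2 The Sample Exponent

Put $T=1/((1-\gamma)\eta)$, and define

$$h(t)=\mathrm{kl}\big(1-(1-\epsilon)e^{-t}\,\big\|\,\epsilon\big),\qquad \Psi(c)=\sup_{t\ge1/c}\frac{h(t)}t,\qquad \kappa=\Psi(\infty)=\sup_{t>0}\frac{h(t)}t.$$

Thus $h(t)$ is the divergence incurred by an agent who keeps its behavior with probability $e^{-t}$ and otherwise plays an action of probability $\epsilon$. By Lemma A.1, $h(t)/t$ has a unique maximizer $t_*$, and

$$\Psi(c)=c\,h(1/c)\quad\text{for }c\le1/t_*,\qquad\qquad \Psi(c)=\kappa\quad\text{for }c\ge1/t_*.$$

For $\epsilon=1/2$, numerically $\kappa\approx0.229$ and $1/t_*\approx0.66$. As $\epsilon\to0$, $\kappa\sim\log(1/\epsilon)$.

**Theorem 4.1 (Lower bound).** *Fix $\epsilon$, $\gamma$ and $c,\omega>0$. There are $K$ and $\eta_0>0$ such that, for all $\eta\le\eta_0$ and all $n\ge cT$,*

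$$N^*(n,\eta,K)\ \ge\ \exp\big(T(\Psi(c)-\omega)\big)\log n.$$

*This holds with two actions per agent, even if the learner knows $\beta$ and the transition probabilities.*

Hence no sampling error for this target can tend to zero with $N$ uniformly in $n$. Taking $n=\lceil T\rceil$ also rules out any error of the form $\mathrm{poly}(n)/N^{a}$ with $a>0$. The next theorem shows that the exponent in Theorem 4.1 cannot be raised.

**Theorem 4.2 (Upper bound).** *There is an absolute constant $C$ with the following property. Let $\eta\le1$, $T\ge10$ and $0<\delta\le1/2$. On every instance, Algorithm 1 outputs an $\eta$-acceptable policy with probability at least $1-\delta$, provided*

$$N\ \ge\ |S|\exp\Big(T\,\Psi(n/T)+\frac C\epsilon\sqrt{T\log T}\Big)\log\frac{n|S|}\delta.$$

**Corollary 4.3.** *Fix $\epsilon$ and $\gamma$, and let $n=n(\eta)$ satisfy $n/T\to c\in(0,\infty]$ as $\eta\to0$. Then*

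$$\lim_{K\to\infty}\ \liminf_{\eta\to0}\ \frac1T\log\frac{N^*(n,\eta,K)}{\log n}=\Psi(c),$$

*and the same holds with $\limsup$ in place of $\liminf$.*

When $c$ is small, $T\Psi(c)$ is close to $n\log(1/\epsilon)$, the cost of covering every joint action. Once $n\ge T/t_*$, the exponent stops growing, and further agents cost only the factor $\log n$.

Safety affects the constant but is not the source of the exponential cost. Without it, Proposition A.3 still gives Theorem 4.1 for large $c$, with $\Psi(c)$ replaced by $\sup_t h(t)/(t-\log(1-\epsilon))$. This is about $0.166$ when $\epsilon=1/2$.

### 4.3 The Role of the Horizon

Suppose that only $J(\pi)=\mathbb E_{s\sim d_0}V^\pi(s)$ matters, for a given initial distribution $d_0$. Define $N_J^*$ like $N^*$, with the requirements $J(\pi)\ge J(\beta)-\eta$ and $J(\nu^i,\pi^{-i})\le J(\pi)+\eta$ for all $i$ and $\nu^i$.

**Theorem 4.4.** *Fix $\epsilon$, $\gamma$ and $K\ge3$. As $\eta\to0$, uniformly over $n\ge1/(t_*\eta)$,*

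$$\kappa-o(1)\ \le\ \eta\log\frac{N^*_J(n,\eta,K)}{\log n}\ \le\ \log\frac1\epsilon+o(1).$$

For large teams and state spaces, a guarantee at every state is therefore exponentially more expensive whenever $\kappa/(1-\gamma)>\log(1/\epsilon)$. For $\epsilon=1/2$, this holds already at $\gamma=0.7$.

The factor $1/(1-\gamma)$ is the difficult part of Theorem 4.1. We need the small advantages of one agent to add up along a long trajectory, but the learner controls where trajectories go. Our construction anticipates every choice of the learner. Plot each state at the point (value, total gap), and take the upper concave envelope of these points. We add finitely many states so that, unless the policy visits a rare set of joint actions, the area $\Phi$ under the envelope becomes at least about $1+\gamma\Phi$. Repeating this pushes the area toward $1/(1-\gamma)$.

### 4.4 Algorithm

We keep each local policy in the form

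$$\pi^i(\cdot|s)=e^{-t_i(s)}\beta^i(\cdot|s)+u^i(\cdot|s),\tag{3}$$

and store only $t_i(s)\ge0$ and the nonnegative vector $u^i(\cdot|s)$. The quantity that controls distribution shift is $\sum_it_i(s)$. Like the CFCQL penalty, it is additive over agents, but it is a sum rather than an average.

Let $\mathcal C_\pi(s)$ consist of $\pi(\cdot|s)$ and all its counterfactuals $\mathbf e_b\times\pi^{-i}(\cdot|s)$. For $\nu\in\mathcal C_\pi(s)$, the ratio $w_\nu=\nu/\beta$ is a product over agents. Its factors are $e^{-t_j}+u^j/\beta^j$, except that a deviating agent contributes $\mathbf e_b/\beta^i$. Let $\hat w_\nu$ be this product with $\beta$ replaced by an estimate $\hat\beta$. Set

$$\xi=\frac1{6T^3},\qquad L=\log\frac1\xi,\qquad W=\epsilon^{-7}\exp\Big(T\Psi(n/T)+L+\frac{2\sqrt{LT}}\epsilon\Big),\qquad R=\lfloor2|S|T^2\rfloor+1.$$

**Algorithm 1 (Counterfactual mixture ascent).**

1. Split the data at each state into $R+2$ equal batches, discarding any remainder. Let $\hat\beta^i$ be the empirical marginals of the first batch. Set $t_i=0$ and $u^i=0$.
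2. For at most $R$ rounds, each with a new batch:
   - For each $s$ and $\nu\in\mathcal C_\pi(s)$, keep each transition from $s$ independently with probability $\min\{1,\hat w_\nu(\mathbf a)/W\}$. Let $\hat{\mathcal T}^\nu V(s)$ be the mean of $(1-\gamma)r+\gamma V(s')$ over those kept.
   - Solve $\hat V=\hat{\mathcal T}^\pi\hat V$. Estimate $\mathrm{Adv}_i^\pi(s,b)$ by $\hat{\mathcal T}^{\mathbf e_b\times\pi^{-i}}\hat V(s)-\hat V(s)$.
   - If some estimate is at least $1/T-2/T^2$, choose one such $(i,s,b)$ and set $\pi^i(\cdot|s)\leftarrow(1-\frac1T)\pi^i(\cdot|s)+\frac1T\mathbf e_b$. Otherwise leave the loop.
3. Output (3) with $\beta^i$ replaced by the empirical marginals $\tilde\beta^i$ of the last batch.

If a required quantity is undefined, the algorithm outputs an arbitrary policy. Its running time is polynomial in $n$, $|S|$, $|A|$ and $N$.

## 5 Discussion and Conclusion

### 5.1 Limitations

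The bounds match in the leading term of the exponent as $\eta\to0$. The number of states in Theorem 4.1 is independent of $n$ and $\eta$, but it comes from a compactness argument and we do not estimate it. The two constants in Theorem 4.4 agree only asymptotically as $\epsilon\to0$.

We assume full observability and product policies. We place no factorization on the value function, so restricted classes such as that of QMIX may be easier. Finally, an acceptable policy can be far from the team optimum.

### 5.2 Conclusion

Per-agent coverage supports safe and counterfactually optimal policies with data growing only logarithmically in the team size. The price is exponential in horizon over accuracy, and we have identified the worst-case constant in that exponent. A better guarantee for a counterfactual method needs further assumptions on the environment or the data.

## A Detailed Proof

### A.1 Properties of the Exponent

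**Lemma A.1.** *The ratio $h(t)/t$ increases up to a unique point $t_*$ and then decreases. Moreover $\kappa\le\log(1/\epsilon)$, and $\kappa/\log(1/\epsilon)\to1$ as $\epsilon\to0$. If $t_1,\dots,t_n\ge0$ and $\sum_it_i\le T+6$, then*

$$\sum_ih(t_i)\le T\Psi(n/T)+6\log(1/\epsilon).$$

*Proof.* Put $p=1-(1-\epsilon)e^{-t}$ and $\ell=\log\frac{p(1-\epsilon)}{(1-p)\epsilon}$. Then

$$h'=(1-p)\ell\ge0,\qquad h''=(1-p)(1/p-\ell).$$

The factor $1/p-\ell$ decreases strictly from $1/\epsilon$ to $-\infty$, so $h$ is first convex and then concave. The function $th'-h$ starts at $0$, has derivative $th''$, and tends to $-\log(1/\epsilon)$. It therefore has one positive zero $t_*$, which lies in the concave part. This proves the first claim.

Convexity of $\mathrm{kl}$ gives $h(t)\le(1-e^{-t})\log(1/\epsilon)$, so $\kappa\le\log(1/\epsilon)$. For fixed $t$, $h(t)/\log(1/\epsilon)\to1-e^{-t}$ as $\epsilon\to0$. Taking $t$ small proves the limit.

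Let $\bar h(t)=\kappa t$ for $t\le t_*$, and $\bar h(t)=h(t)$ afterwards. This function is concave, increasing, $\kappa$-Lipschitz and at least $h$. By Jensen's inequality,

$$\sum_ih(t_i)\le n\bar h(T/n)+6\kappa=T\Psi(n/T)+6\kappa.\qquad\square$$

### A.2 Proof of Theorem 4.1

We first build a state space with one continuous control $x\in[0,1]$ at each state. We then let a team implement that control.

Let $U$ be a finite set containing two special states $s_0,s_1$, and let $\mathcal P(U)$ be the set of distributions on $U$. A *ramp into $U$* is a pair of $C^1$ maps $r:[0,1]\to[0,1]$ and $P:[0,1]\to\mathcal P(U)$ such that

$$r(0)=0,\qquad P(0)=\mathbf e_{s_0},\qquad r(x)>0\ \text{ for }x>0.$$

For $V:U\to[0,1]$, write $q_V(x)=(1-\gamma)r(x)+\gamma P(x)\cdot V$.

A *frame* is a finite set $S=S^\circ\sqcup\{s_0,s_1\}$ with a ramp $(r_s,P_s)$ into $S$ for each $s\in S^\circ$. We write $q_{s,V}$ for the corresponding function. Throughout, $V(s_0)=0$ and $V(s_1)=1$.

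**Lemma A.2 (Amplification).** *Let $0<B<1/(1-\gamma)$. There is a frame with the following property. Suppose $V:S\to[0,1]$, $G:S\to[0,B]$ and $x:S^\circ\to[0,1]$ satisfy $V(s)=q_{s,V}(x(s))$ for all $s\in S^\circ$. Then some $s\in S^\circ$ satisfies*

$$\min_{[0,1]}q'_{s,V}>0\qquad\text{and}\qquad q'_{s,V}(x(s))+\gamma P_s(x(s))\cdot G>G(s).\tag{4}$$

*If $B<1$, three states suffice.*

*Proof.* If $B<1$, use the single ramp $r(x)=x$, $P(x)=(1-x)\mathbf e_{s_0}+x\mathbf e_{s_1}$. It has $q_V'=1>B$.

In general, choose $d\in(0,1/2)$ and an integer $H$ with

$$(1-2d)(1+\gamma+\dots+\gamma^{H-1})>B,\tag{5}$$

and put $\Lambda=2B^2/d$.

*Step 1: envelopes.* For $V:U\to[0,1]$ and $G:U\to[0,B]$, define

$$\phi_U(v)=\max\{\mu\cdot G:\ \mu\in\mathcal P(U),\ \mu\cdot V=v\},\qquad \Phi_U=\int_0^1\phi_U(v)\,dv.$$

The function $\phi_U:[0,1]\to[0,B]$ is continuous, concave and piecewise linear. The number $\Phi_U$ is the area of the convex hull of $(0,0)$, $(1,0)$ and the points $(V(s),G(s))$. It is therefore continuous in $(V,G)$.

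Let $\mathcal K(U)$ be the set of triples $(V,G,\psi)$ in which $\psi:[0,1]\to[0,B]$ is $\Lambda$-Lipschitz and

$$\psi(\mu\cdot V)\ge\mu\cdot G\ \text{ for all }\mu\in\mathcal P(U),\qquad \int_0^1\psi\le\gamma\Phi_U+1-d.$$

These conditions are closed, so $\mathcal K(U)$ is compact in the uniform norm by the Arzelà–Ascoli theorem.

*Step 2: one ramp for each triple.* We claim that for each triple in $\mathcal K(U)$, some ramp into $U$ satisfies

$$q_V'(x)>0\quad\text{and}\quad q_V'(x)+\gamma P(x)\cdot G>\psi(q_V(x))\qquad\text{for all }x\in[0,1].\tag{6}$$

Let $\mu_0=\mathbf e_{s_0}$. For $1\le j\le k$, let $\mu_j$ attain the maximum defining $\phi_U(j/k)$. Form the Bernstein polynomial

$$\mu(v)=\sum_{j=0}^k\binom kjv^j(1-v)^{k-j}\mu_j.$$

Then $\mu(v)\cdot V=v$. For $k$ large enough,

$$\int_0^1\mu(v)\cdot G\,dv=\frac1{k+1}\sum_j\mu_j\cdot G\ \ge\ \Phi_U-\frac d2.$$

Put $\sigma(v)=\psi(v)-\gamma\,\mu(v)\cdot G+d/2$. By the definition of $\mathcal K(U)$, this continuous function satisfies $\sigma\ge d/2$ and $\int_0^1\sigma\le1$. The Cauchy–Schwarz inequality then gives $I:=\int_0^1dv/\sigma(v)\ge1$.

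Let $r$ be the inverse of the increasing $C^1$ bijection $v\mapsto I^{-1}\int_0^vdy/\sigma(y)$ of $[0,1]$, and let $P=\mu\circ r$. This is a ramp with $q_V=r$ and $q_V'=I\sigma(r)\ge\sigma(r)$. Hence (6) holds.

*Step 3: finitely many ramps.* For a fixed ramp, (6) is an open condition on $(V,G,\psi)$. By compactness, there is a finite set of ramps into $U$ such that every triple in $\mathcal K(U)$ satisfies (6) for one of them.

Start with $U_0=\{s_0,s_1\}$. Obtain $U_{l+1}$ from $U_l$ by adding one state for each ramp in the finite set chosen for $U_l$. The frame is $S=U_H$.

*Step 4: verification.* Take $V,G,x$ as in the statement, and compute $\Phi_{U_l}$ from their restrictions. Since $0\le\Phi_{U_l}\le B$, (5) implies that some $l<H$ has

$$\Phi_{U_{l+1}}<\gamma\Phi_{U_l}+1-2d.$$

Write $\phi=\phi_{U_{l+1}}$, and put $\psi(v)=\max_y\{\phi(y)-\Lambda|y-v|\}$. Then $\psi$ is $\Lambda$-Lipschitz and $\phi\le\psi\le B$. If $B/\Lambda\le v\le1-B/\Lambda$, every supergradient of $\phi$ at $v$ has absolute value at most $\Lambda$, so $\psi(v)=\phi(v)$. Therefore

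$$\int_0^1\psi\le\Phi_{U_{l+1}}+2B^2/\Lambda\le\gamma\Phi_{U_l}+1-d.$$

Also $\psi\ge\phi\ge\phi_{U_l}$. So $(V|_{U_l},G|_{U_l},\psi)\in\mathcal K(U_l)$, and the ramp of some $s\in U_{l+1}\setminus U_l$ satisfies (6). At $x=x(s)$, the right side of the second inequality in (6) is

$$\psi(V(s))\ge\phi(V(s))\ge G(s).$$

This proves (4). $\square$

**Proposition A.3.** *Let $S$ be a frame with the property of Lemma A.2 for $B$. Fix $0<t<\tau\le t-\log(1-\epsilon)$, and put $m=\lfloor B/(\tau\eta)\rfloor$. For all small $\eta$ and all $n\ge m+2$,*

$$N^*(n,\eta,|S|)\ \ge\ \frac{e^{m(h(t)-o(1))}}{|S|}\,\log\Big(1+\frac{n-m-1}9\Big).$$

*The threshold on $\eta$ and the $o(1)$ term do not depend on $n$. If $\tau=t-\log(1-\epsilon)$, the bound holds without the safety requirement.*

*Proof.* Let $A=\{-1,+1\}$, and call agents $1,\dots,m$ *drivers*. Under $\beta$, each driver plays $+1$ with probability $\epsilon$, and all other agents play uniformly.

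Let $Z$ be the number of drivers playing $-1$. Put $z_0=(1-\epsilon)e^{-t}m$ and $z_1=e^\tau z_0\le m$. Define

$$g(z)=\begin{cases}1,&z\le z_0,\\ \tau^{-1}\log(z_1/z),&z_0\le z\le z_1,\\ 0,&z\ge z_1,\end{cases}\qquad X=g(Z),\qquad \mathcal E=\{Z<z_0+1\}.$$

The instance has two hidden parameters, a sign $\theta\in\{\pm1\}$ and an agent $j\in\{m+1,\dots,n-1\}$. Given $\mathbf a$, let $Y$ be Bernoulli with mean $\frac12+\frac16a^j(2+\theta a^n)$. At $s\in S^\circ$ the reward is

$$(1-\sqrt\eta)\,r_s(X)+\sqrt\eta\,\mathbf 1_{\mathcal E}\,Y,$$

and the next state is drawn independently from $P_s(X)$. The states $s_0$ and $s_1$ are absorbing, with rewards $0$ and $1$. Only the rewards depend on $(\theta,j)$.

*Step 1: an acceptable policy visits $\mathcal E$.* We claim that for small $\eta$, uniformly in $n,\theta,j$, every $\eta$-acceptable policy has $\pi(\mathcal E|s)\ge\eta^{1/4}$ at some $s\in S^\circ$.

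Otherwise there is a sequence of instances and acceptable policies with $\eta\to0$ and $\pi(\mathcal E|s)\to0$ for all $s\in S^\circ$. Put

$$G^\pi(s)=\tau\sum_{i\le m}\Delta_i^\pi(s)\in[0,B].$$

Along a subsequence, $V^\pi\to V$, $G^\pi\to G$, and $\mathbb E_{\pi(\cdot|s)}Z/m$ converges at each state. The variance of $Z/m$ is at most $1/(4m)$, and $X$ is a fixed continuous function of $Z/m$. So under $\pi(\cdot|s)$, $X$ converges in probability to a constant $x(s)$. The Bellman equation gives $V(s)=q_{s,V}(x(s))$. Let $s$ be a state satisfying (4).

Under $\beta$, $X\to1-t/\tau>0$ in probability. Hence

$$\liminf V^\beta(s)\ge(1-\gamma)\,r_s(1-t/\tau)>0.$$

Safety gives $V(s)>0=q_{s,V}(0)$, so $x(s)>0$ and $\pi(Z>z_1|s)\to0$. This is the only use of safety, and it is unnecessary when $z_1=m$. In either case,

$$\pi(z_0+1\le Z\le z_1\mid s)\to1.\tag{7}$$

We can write

$$Q^\pi(s,\mathbf a)=q^\pi(X)+(1-\gamma)\sqrt\eta\,\mathbf 1_{\mathcal E}\,\mathbb E[Y|\mathbf a],\qquad q^\pi=(1-\gamma)(1-\sqrt\eta)r_s+\gamma P_s\cdot V^\pi.\tag{8}$$

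Here $q^\pi\to q_{s,V}$ in $C^1$, so $q^\pi$ is eventually increasing. Changing a driver's action from $-1$ to $+1$ lowers $Z$ by one and cannot decrease the term containing $\mathbf 1_{\mathcal E}$. Summing over drivers gives

$$\sum_{i\le m}\mathrm{Adv}_i^\pi(s,+1)\ \ge\ \mathbb E_\pi\Big[Z\big(q^\pi(g(Z-1))-q^\pi(g(Z))\big)\Big].$$

The integrand is nonnegative. We always have $0\le g(Z-1)-g(Z)\le1/(\tau z_0)\to0$. On the event in (7), we also have

$$g(Z-1)-g(Z)=\frac1\tau\log\frac Z{Z-1}\ge\frac1{\tau Z}.$$

The mean value theorem now yields

$$\liminf\ \tau\sum_{i\le m}\mathrm{Adv}_i^\pi(s,+1)\ \ge\ q'_{s,V}(x(s)).$$

One driver changes $X$ by at most $1/(\tau z_0)$. So the next-state law under $\mathbf e_{+1}\times\pi^{-i}$ tends to $P_s(x(s))$, uniformly in $i\le m$. Use $b=+1$ in (1), sum over drivers, multiply by $\tau$ and take limits. This gives

$$G(s)\ge q'_{s,V}(x(s))+\gamma P_s(x(s))\cdot G,$$

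which contradicts (4).

*Step 2: an acceptable policy reveals $\theta$.* Let $s$ maximize $\pi(\mathcal E|s)$ over $S^\circ$, and let $y_i$ be the mean action of agent $i$ there. Put $f=(1-\gamma)\sqrt\eta\,\pi(\mathcal E|s)/6$. By (8),

$$\mathrm{Adv}_j^\pi(s,+1)=f\,(1-y_j)(2+\theta y_n),\qquad \mathrm{Adv}^\pi_n(s,\theta)=f\,y_j(1-\theta y_n).$$

Both are at most $\eta$ by (2). Step 1 gives $f>2\eta$ for small $\eta$. The first expression then forces $y_j>1/2$, and the second forces $\theta y_n>0$. So $\theta=\operatorname{sign}(y_n)$, which can be computed from $\pi$ without knowing $j$.

*Step 3: the data hide $\theta$.* Put $n'=n-m-1$ and $p=\beta(\mathcal E)$. Let $\mathbb P_\theta$ be the law of the data when $j$ is uniform on its $n'$ possible values. Let $\mathbb P_0$ be the law when $Y$ is a fair coin.

For fixed $(\theta,j)$, a transition from $S^\circ$ has likelihood ratio

$$\mathcal L_j=1+\tfrac13\mathbf 1_{\mathcal E}(2Y-1)\,a^j(2+\theta a^n)$$

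with respect to $\mathbb P_0$. Direct calculation gives $\mathbb E_0[\mathcal L_j\mathcal L_{j'}]=1+\frac59p\,\mathbf 1\{j=j'\}$. By independence,

$$\chi^2(\mathbb P_\theta\|\mathbb P_0)\le\frac{e^{|S|Np}-1}{n'}.$$

By Step 2, a successful learner finds $\theta$ with probability at least $2/3$. Hence $\mathrm{TV}(\mathbb P_{+1},\mathbb P_{-1})\ge1/3$. The triangle inequality and $\mathrm{TV}\le\frac12\sqrt{\chi^2}$ give

$$|S|Np\ge\log(1+n'/9).$$

Finally, the Chernoff bound gives

$$p\le\exp\Big(-m\,\mathrm{kl}\big(1-\tfrac{z_0+1}m\,\big\|\,\epsilon\big)\Big)=e^{-m(h(t)-o(1))}.\qquad\square$$

*Proof of Theorem 4.1.* Take $t=\max\{t_*,1/c\}$, so that $h(t)/t=\Psi(c)$. Choose $B$ just below $1/(1-\gamma)$ and $\tau$ just above $t$, so that $\rho=(1-\gamma)Bt/\tau<1$ satisfies $\rho\Psi(c)>\Psi(c)-\omega/2$. Let $K$ be the size of the frame from Lemma A.2.

Then $m=\lfloor\rho T/t\rfloor\le\rho n$. Since $n\ge cT\to\infty$, the logarithm in Proposition A.3 is at least $\frac12\log n$ for small $\eta$. Also $mh(t)=T(\rho\Psi(c)-o(1))$. The factor $1/(2K)$ is absorbed by $e^{\omega T/2}$, and the theorem follows. $\square$

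### A.3 Proof of Theorem 4.2 and Corollary 4.3

**Lemma A.4.** *Suppose $\pi$ has the form (3) with $\sum_it_i(s)\le T+6$, where $T\ge10$. Then $\nu(w_\nu>W)\le\xi$ for every $\nu\in\mathcal C_\pi(s)$.*

*Proof.* Omit $s$, and write $\pi^i=e^{-t_i}\beta^i+(1-e^{-t_i})\mu^i$ with $\mu^i$ a distribution. We claim that

$$\mathrm{KL}(\pi^i\|\beta^i)\le h(t_i),\qquad\chi^2(\pi^i\|\beta^i)\le t_i/\epsilon.$$

By convexity, it suffices to prove the first bound for $\mu^i=\mathbf e_b$. Consider the kernel that sends $1$ to $\mathbf e_b$ and $0$ to $(\beta^i-\epsilon\mathbf e_b)/(1-\epsilon)$. It maps the two Bernoulli laws defining $h(t_i)$ to $\pi^i$ and $\beta^i$, so data processing applies. The second bound follows from $\chi^2(\pi^i\|\beta^i)=(1-e^{-t_i})^2\chi^2(\mu^i\|\beta^i)$.

Let $w_i=\pi^i/\beta^i\in(0,1/\epsilon]$ and $0<\lambda\le1$. Taylor's theorem gives

$$w_i^\lambda\le1+\lambda\log w_i+\frac{\lambda^2}{2\epsilon}\log^2w_i.$$

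Using the inequality $w\log^2w\le(w-1)^2$, we obtain

$$\mathbb E_{\pi^i}w_i^\lambda\le\exp\Big(\lambda h(t_i)+\frac{\lambda^2t_i}{2\epsilon^2}\Big).$$

Now apply Markov's inequality, Lemma A.1 and $\sum_it_i\le2T$. For any fixed set of agents, with probability at least $1-\xi$ the sum of their $\log w_i$ is at most

$$T\Psi(n/T)+6\log(1/\epsilon)+L/\lambda+\lambda T/\epsilon^2.$$

With $\lambda=\min\{1,\epsilon\sqrt{L/T}\}$, the last two terms total at most $L+2\sqrt{LT}/\epsilon$. A deviating agent multiplies the ratio by at most $1/\epsilon$. $\square$

*Proof of Theorem 4.2.* Let $M$ be the batch size, and let $\mathcal T^\nu$ be the exact counterpart of $\hat{\mathcal T}^\nu$. Call a round *accurate* if

$$|\hat{\mathcal T}^\nu V^\pi(s)-\mathcal T^\nu V^\pi(s)|\le3\xi\qquad\text{for all }s\text{ and }\nu\in\mathcal C_\pi(s).\tag{9}$$

Note that $1/(1-\gamma)\le T$. By contraction, (9) gives $\|\hat V-V^\pi\|_\infty\le3\xi/(1-\gamma)\le1/(2T^2)$. It also bounds the error of every estimated advantage by $6\xi/(1-\gamma)\le1/T^2$.

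*Step 1: accurate rounds keep the policy covered.* An update in an accurate round has true advantage at least $(T-3)/T^2$. By monotonicity of the Bellman operator, it lowers no value, and it raises the value of the updated state by at least $(T-3)/T^3$. So while all rounds are accurate, each state is updated at most $T^3/(T-3)\le2T^2$ times.

Each update adds $\log\frac T{T-1}\le\frac1{T-1}$ to one $t_i(s)$. For $T\ge10$, this gives

$$\sum_it_i(s)\le\frac{T^3}{(T-3)(T-1)}\le T+6.$$

If all rounds are accurate, the stopping test is therefore met within $R$ rounds. At that point

$$V^\pi\ge V^\beta,\qquad \mathrm{Adv}_i^\pi(s,b)\le1/T-1/T^2\quad\text{for all }i,s,b.\tag{10}$$

*Step 2: the rounds are accurate.* Suppose that

$$M\ge C_1WT^{10}\log\frac{n|S|T}{\epsilon\delta}\tag{11}$$

for a large absolute constant $C_1$. Recall that $|A|\le1/\epsilon\le W$. By the multiplicative Chernoff bound, with probability at least $1-\delta/3$ every ratio $\hat\beta^i(b|s)/\beta^i(b|s)$ lies within a factor $e^{\xi/(6T^2)}$ of $1$.

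Condition on such a first batch and on a history of accurate rounds. At most $2T^2+1\le3T^2$ factors of $\hat w_\nu$ involve $\hat\beta$, so $\hat w_\nu$ is within a factor $e^{\xi/2}$ of $w_\nu$. The law of a kept action is therefore within $\xi$ in total variation of the law $\nu'$ proportional to $\min\{\nu,W\beta\}$.

By Lemma A.4, the measure $\min\{\nu,W\beta\}$ has mass at least $1-\xi$. Hence $\mathrm{TV}(\nu',\nu)\le\xi$, and each transition is kept with probability at least $1/(2W)$.

Given their number, the kept transitions are independent and identically distributed. The Chernoff and Hoeffding bounds show that, except with probability $\delta/(3R)$, the following holds for all $(s,\nu)$: at least $M/(4W)$ transitions are kept, and their mean of $(1-\gamma)r+\gamma V^\pi(s')$ is within $\xi$ of its expectation. This proves (9). Thus all rounds are accurate with probability at least $1-2\delta/3$.

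*Step 3: replacing $\beta$ by its estimate.* Condition on the final $\pi$. By (3), each $\nu\in\mathcal C_\pi(s)$ is the image of $\beta(\cdot|s)$ under a product kernel, in which each agent either keeps its action or redraws it. Let $\tilde\nu$ be the image of $\tilde\beta=\prod_i\tilde\beta^i$ under that kernel. Let $F(\mathbf a)\in[0,1]$ be the mean of $Q^\pi(s,\cdot)$ after the kernel is applied to $\mathbf a$. Then

$$\mathcal T^\nu V^\pi(s)=\mathbb E_\beta F,\qquad \mathcal T^{\tilde\nu}V^\pi(s)=\mathbb E_{\tilde\beta}F.$$

We use Hoeffding's averaging argument [15, Section 5]. The quantity $\mathbb E_{\tilde\beta}F$ is the average, over all permutations $\sigma_1,\dots,\sigma_n$ of the last batch, of

$$\frac1M\sum_{k=1}^MF\big(a^1_{\sigma_1(k)},\dots,a^n_{\sigma_n(k)}\big).$$

Because $\beta$ is a product, each such expression is a mean of $M$ independent copies of $F(\mathbf a)$. Jensen's inequality passes their moment generating function bound to the average. Hence

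$$\Pr\big(|\mathbb E_{\tilde\beta}F-\mathbb E_\beta F|>\xi\big)\le2e^{-2M\xi^2}.$$

With probability at least $1-\delta/3$, (9) therefore holds with $\mathcal T^{\tilde\nu}$ in place of $\hat{\mathcal T}^\nu$. These are the exact operators of the output policy. By the consequences of (9) and by (10), its values are at least $V^\beta-1/(2T^2)\ge V^\beta-\eta$, and its advantages are at most $1/T$. By (2), it is $\eta$-acceptable.

Finally, $R+2\le3|S|T^2$. Substituting $W$ into (11) shows that the stated bound on $N$ suffices when $C$ is large. $\square$

*Proof of Corollary 4.3.* For fixed $K$, Theorem 4.2 with $\delta=1/3$ bounds the $\limsup$ by $\Psi(c)$. For the other direction, apply Theorem 4.1 with any finite $c'<c$ and any $\omega>0$. The claim follows because $\Psi$ is continuous and $N^*$ is nondecreasing in $K$. $\square$

### A.4 Proof of Theorem 4.4

*Lower bound.* Take $B<1$ and the three-state frame, and start in its nonabsorbing state. The two absorbing states satisfy both conditions automatically, so the requirements on $J$ are equivalent to $\eta$-acceptability. Apply Proposition A.3 with $t=t_*$. Then $m\le Bn$, and

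$$\eta\log(N_J^*/\log n)\ge Bh(t_*)/\tau-o(1).$$

Let $B\uparrow1$ and $\tau\downarrow t_*$.

*Upper bound.* Start from $\beta$, and in each round switch one agent to a deterministic policy. After $k$ switches, at most $k$ agents differ from $\beta$. For each $\nu\in\mathcal C_\pi(s)$, keep the logged transitions that agree with the actions fixed by the switched agents and by any deviating agent. These are exact samples under $\nu$, and each transition is kept with probability at least $\epsilon^{k+1}$.

Put $\zeta=(1-\gamma)\eta^2/K$. A new batch of size

$$O\Big(\epsilon^{-k-1}\zeta^{-2}\log\frac{nK}{\epsilon\eta}\Big)$$

estimates the mean reward and all transition probabilities under every such $\nu$ to within $\zeta$, except with probability $\eta/20$. Each backup of a $[0,1]$-valued function then has error at most $K\zeta$. By contraction, $J(\pi)$ and all the values $J(\nu^i,\pi^{-i})$ are estimated to within $\eta^2$.

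If some agent's estimated best response has estimated gain at least $\eta-4\eta^2$, switch to it. Otherwise stop. Each switch truly gains at least $\eta-6\eta^2$, so there are at most $1/\eta+O(1)$ switches. At the end, $J(\pi)\ge J(\beta)$, and no agent can gain more than $\eta-2\eta^2$.

It remains to replace $\beta$ by empirical marginals from one more batch. Apply the averaging argument of Section A.3 to the mean rewards and transition probabilities. With probability at least $9/10$, the replacement changes $J(\pi)$ and every $J(\nu^i,\pi^{-i})$ by at most $\eta^2$.

For small $\eta$, both requirements thus hold with probability at least $2/3$. The number of samples per state is $\epsilon^{-1/\eta-O(1)}\,\mathrm{poly}(1/\eta)\log n$, as required. $\square$
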